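# EXACTNESS AND INSTABILITY OF SCHATTEN-$p$ MINIMIZATION FOR MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schatten-$p$ minimization with $0<p<1$ is the problem behind nonconvex iteratively reweighted least squares (IRLS-M). It is exact and stable under the restricted isometry property, which fails for matrix completion. We study its global minimizers in matrix completion. First, from $O(\mu^2r^2n\log^4n)$ random entries, a $\mu$-incoherent $n\times n$ matrix of rank $r$ is the unique minimizer of every nonzero nondecreasing concave spectral penalty, whatever its condition number. Second, stability is lost for every $p<1$. With $n^{o(1)}$ observations per row and bounded rank, there is noise for which every minimizer has error $n^{1/p-1-\varepsilon}$ times the oracle error. The exponent $1/p-1$ is sharp for interpolation with noise measured in $\ell_1$. For the usual $\ell_2$ constraint, the worst exponent lies between $1/p-1$ and $1/p-1/2$, so it is unbounded as $p\to0$.

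## 1. Introduction.

### 1.1. Noisy matrix completion.

Let $M\in\mathbb R^{n\times n}$ have rank $r$. Each entry belongs to the observed set $\Omega$ independently with probability $q$, and we put $d=qn$. The data are
$$B=\mathcal P_\Omega(M)+Z,\tag{1}$$
where $\mathcal P_\Omega$ sets the unobserved entries to zero. The noise $Z$ is supported on $\Omega$ and may depend on $\Omega$. For $0<p\le1$ we consider
$$\min_X\ \|X\|_p^p=\sum_l\sigma_l(X)^p\quad\text{subject to}\quad\|\mathcal P_\Omega(X)-B\|_F\le\eta.\tag{2}$$
Either $\eta\ge\|Z\|_F$, or $\eta=0$ and the data are interpolated.

An oracle that knows the singular spaces of $M$ has worst-case error of order $\|Z\|_F/\sqrt q$ [3]. We ask whether (2) recovers $M$ when there is no noise, and by what factor it can exceed the oracle error otherwise.

### 1.2. Related work.

IRLS-M was introduced in [11, 19]. Cai and Li [2] extended it to the noise constraint in (2). Under the restricted isometry property, they proved stability for all $0<p\le1$ of those limit points that globally minimize the smoothed objective [2, Theorem 3.3]. In their Remark 5 they suggested extending the analysis to noisy matrix completion. That suggestion is our starting point.

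For $p=1$, exact completion is well understood [4, 6], and $O(\mu rn\log n)$ entries are now known to suffice [13, 21]. Candès and Plan [3] bounded the error by $O(\sqrt n)$ times the oracle error. Krahmer and Stöger [15] nearly attained this factor with feasible points of small nuclear norm, which need not be minimizers. Better bounds are known for random noise [7] and for other estimators [14].

For $p<1$, guarantees pass from the nuclear norm to concave penalties when all matrices of rank $r$ are recoverable [12, 22]. This does not apply here, because $\ker\mathcal P_\Omega$ contains matrices of rank one. The available results for completion include statistical error bounds [10, 20] and local convergence of a nonconvex IRLS method [16]. We know of no earlier proof that the global minimizer of (2) completes incoherent matrices exactly, and of no earlier lower bound on its noise amplification.

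### 1.3. Contribution.

We prove the following.

* **Exactness.** With $d\ge C\mu^2r^2\log^4n$, the matrix $M$ minimizes all concave spectral penalties at once, with a quantitative growth bound (Theorem 3.1). This covers the Schatten-$p$ quasi-norms, the capped nuclear norms and the rank.
* **An upper bound.** For $d=n^{o(1)}$, minimizers of (2) amplify noise by at most $n^{1/p-1+o(1)}$ for interpolation with $\ell_1$ noise. Under the $\ell_2$ constraint the bound is $n^{1/p-1/2+o(1)}$ (Theorem 3.4).
* **Instability.** In both settings, actual minimizers attain the factor $n^{1/p-1-\varepsilon}$ (Theorem 3.5). A polynomial loss occurs even for the all-ones matrix (Theorem 3.6).

Thus the extension suggested in [2] holds, but for $p<1$ it necessarily loses a power of $n$ against the oracle.

Our sample size is quadratic in $\mu r$, and we do not determine the exact exponent under the $\ell_2$ constraint. As in [2, Theorem 3.3], the results concern global minimizers. We do not claim that IRLS-M finds one.

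### 1.4. Organization.

Section 2 contains the notation and a perturbation inequality for capped nuclear norms. Section 3 states and proves the main results. Section 4 concludes.

## 2. Schatten-$p$ minimization for noisy matrix completion.

### 2.1. Notation.

We write $\|X\|$, $\|X\|_F$, $\|X\|_*$ and $|X|_1$ for the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms. The $i$th row of $X$ is $X_i$. We use two standard facts: $\|\cdot\|_p^p$ is subadditive for $p\le1$, and Mirsky's inequality $\sum_l|\sigma_l(X)-\sigma_l(X')|\le\|X-X'\|_*$ holds. We regard $\Omega$ as a bipartite graph on the rows and columns.

Let $U,V$ have orthonormal columns $u_a,v_a$, with $r$ columns each. They are *$\mu$-incoherent* if all their rows have squared norm at most $\nu=\mu r/n$. A matrix is $\mu$-incoherent if its singular vectors are. Put
$$G_\perp=(I-UU^T)G(I-VV^T),\qquad G_T=\mathcal P_T(G)=G-G_\perp .$$

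A *concave penalty* is a nondecreasing concave function $\phi$ on $[0,\infty)$ with $\phi(0)=0$. We define
$$\Phi(X)=\sum_l\phi(\sigma_l(X)),\qquad \Phi^\flat(X)=\Phi(X)-\tfrac12\sum_{l>r}\phi(\sigma_l(X)).$$
For $\phi(t)=\min\{t,\tau\}$ these are denoted by $N_\tau$ and $N_\tau^\flat$. Neither increases when we pass to a submatrix or multiply by contractions.

In Section 2.2, Section 3.1 and Lemma 3.7, the matrices may have size $n_1\times n_2$ with $n/2\le n_1,n_2\le n$. We need this for submatrices.

### 2.2. Near-minimizers and preliminary lemmas.

**Definition 2.1.** Let $r=\operatorname{rank}M$. A feasible point $X$ of (2) is a *near-minimizer* if
$$\|X\|_p^p\le\|X'\|_p^p+\tfrac14\sigma_{r+1}(X)^p\quad\text{for all feasible }X'.$$

**Remark 1.** Every minimizer is a near-minimizer. So is any limit point $X$ of IRLS-M that minimizes $\operatorname{Tr}(XX^T+\epsilon^2I)^{p/2}$ over the feasible set, provided that the parameter $\gamma$ of [2] satisfies $n\gamma^p\le1/4$. Indeed, the smoothed objective lies between $\|X\|_p^p$ and $\|X\|_p^p+n\epsilon^p$, and the update rule gives $\epsilon\le\gamma\sigma_{r+1}(X)$.

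The next lemma combines Chernoff's bound, [17, Theorem 5.2] and [4, Theorem 4.1].

**Lemma 2.2.** *Let $U,V$ be fixed and $\mu$-incoherent, and let $d\ge C\mu r\log n$. With probability $1-O(n^{-3})$ the following hold.*

(S1) *All degrees in $\Omega$ are at most $2d$, and $\|\mathcal P_\Omega(J)-qJ\|\le\lambda:=C_0\sqrt d$. Here $J$ is the all-ones matrix and $C_0\ge1$ is an absolute constant.*

(S2) $\|\mathcal P_T\mathcal P_\Omega\mathcal P_T-q\mathcal P_T\|\le q/4$.

Write $\Delta=\mathcal P_\Omega-q\mathcal I$. The following inequality is from [5, Lemma 4.4]; see also [1].

**Lemma 2.3.** *Under* (S1),
$$|\langle\Delta(AF^T),A'F'^T\rangle|\le\lambda\Big(\sum_i\|A_i\|^2\|A'_i\|^2\Big)^{1/2}\Big(\sum_j\|F_j\|^2\|F'_j\|^2\Big)^{1/2}.$$
*In particular, $\|\Delta(AF^T)\|\le\lambda\max_i\|A_i\|\max_j\|F_j\|$.*

*Proof.* The inner product equals $\sum_{i,j}(\mathcal P_\Omega(J)-qJ)_{ij}\langle A_i\otimes A'_i,F_j\otimes F'_j\rangle$. ∎

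Our main tool is to damp the large rows and columns of an error matrix. This operation preserves $\ker\mathcal P_\Omega$. It is related to the reweighting of leverage scores in [8].

**Lemma 2.4.** *For every $H$ and $\tau>0$ there are diagonal matrices $D_1,D_2$, with diagonal entries in $(0,1]$, such that all rows and columns of $G=D_1HD_2$ have norm at most $\sqrt\nu\,\tau$. Equality holds on the set $S$ of rows and columns whose weight is less than one. Hence $g:=\|G\|_F^2/\tau$ satisfies*
$$\nu|S|\le2g/\tau,\qquad\|G\|_F\ge\min\{\|H\|_F,\sqrt\nu\,\tau\}.\tag{3}$$

*Proof.* Maximize $\nu\tau^2\log(\det D_1\det D_2)-\frac12\|D_1HD_2\|_F^2$. The maximum exists, since the function tends to $-\infty$ when a weight tends to zero. The derivative with respect to the logarithm of the weight of row $i$ is $\nu\tau^2-\|G_i\|^2$. At the maximum it is nonnegative, and it vanishes if the weight is below one. The same holds for columns. Finally, $G=H$ if $S$ is empty. ∎

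We call $G$ a *$\tau$-flattening* of $H$. Let $P,Q$ be the orthogonal projections onto the ranges of $D_1U$ and $D_2V$. Then
$$\|P-UU^T\|_F^2=2\|(I-P)U\|_F^2\le2\|U-D_1U\|_F^2\le4g/\tau,$$
and likewise for $Q$. Since $\|G\|_F=\sqrt{g\tau}$, Hölder's inequality gives
$$\|PGQ\|_*\le\|U^TGV\|_*+4g,\qquad\|(I-P)G(I-Q)-G_\perp\|_*\le4g.\tag{4}$$

**Lemma 2.5.** *Let $M=U\Sigma V^T$, where $\Sigma$ is any $r\times r$ matrix, and let $G$ be a $\tau$-flattening of $H$. Then*
$$N_\tau^\flat(M+H)\ge N_\tau(M)+\tfrac12\|G_\perp\|_*-\|U^TGV\|_*-11g.$$

*Proof.* Put $\tilde M=D_1MD_2$ and $\tilde X=\tilde M+G$. Then $N^\flat_\tau(M+H)\ge N^\flat_\tau(\tilde X)$.

In bases adapted to $P$ and $Q$, let $A$ and $R$ be the diagonal blocks of $\tilde X$, with $A$ of size $r\times r$. The symmetric dilation of $\tilde X$ has the form
$$\begin{pmatrix}\mathcal A&E\\E^T&\mathcal R\end{pmatrix}\preceq\begin{pmatrix}\mathcal A+\frac2\tau EE^T&0\\0&\mathcal R+\frac\tau2I\end{pmatrix},$$
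where $\mathcal A,\mathcal R$ are the dilations of $A,R$, and $\|E\|_F^2+\|R\|_F^2\le\|G\|_F^2$. Apply the monotone function $\operatorname{Tr}(\cdot-\tau I)_+$ and use $(t-\tau/2)_+\le t^2/(2\tau)$. This gives
$$\sum_l(\sigma_l(\tilde X)-\tau)_+\le\sum_l(\sigma_l(A)-\tau)_++2g.$$
Since $\|\tilde X\|_*\ge\|A\|_*+\|R\|_*$, we get $N_\tau(\tilde X)\ge N_\tau(A)+\|R\|_*-2g$. Also $\sigma_l(\tilde X)\ge\sigma_l(A)$ for $l\le r$. Averaging these two bounds, and using Mirsky's inequality and (4), we obtain
$$N^\flat_\tau(\tilde X)\ge N_\tau(A)+\tfrac12\|R\|_*-g\ge N_\tau(\tilde M)+\tfrac12\|G_\perp\|_*-\|U^TGV\|_*-7g.$$

It remains to show that $N_\tau(\tilde M)\ge N_\tau(M)-4g$. Let $w$ be a unit vector and $0<c\le1$. We claim that multiplying a square matrix by $I-(1-c)ww^T$ lowers $N_\tau$ by at most $2\tau(1-c)$.

For $c\le1/2$ this follows from interlacing, as the change has rank one. For $c>1/2$ we may assume by continuity that the matrix is invertible. No singular value increases, and their product is multiplied by $c$. Since $\min\{s,\tau\}-\min\{t,\tau\}\le\tau\log(s/t)$ for $s\ge t$, the loss is at most $\tau\log(1/c)\le2\tau(1-c)$.

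The nonzero singular values of $\tilde M$ are those of $C_1\Sigma C_2$, where $C_1=(U^TD_1^2U)^{1/2}$ and $C_2=(V^TD_2^2V)^{1/2}$. Both are products of factors of the above form. The total loss is therefore at most $2\tau\operatorname{Tr}(2I-C_1-C_2)\le2\tau\nu|S|\le4g$. ∎

## 3. Exactness and stability of Schatten-$p$ minimization for matrix completion.

### 3.1. Exact recovery.

**Theorem 3.1.** *Let $U,V$ be $\mu$-incoherent and let $d\ge C\mu^2r^2\log^4n$, with $C$ a sufficiently large absolute constant. Assume* (S1) *and* (S2), *which hold with probability $1-O(n^{-3})$. Then for every $M=U\Sigma V^T$, every concave penalty $\phi$, and every $X$ with $\mathcal P_\Omega(X)=\mathcal P_\Omega(M)$,*
$$\Phi(X)\ \ge\ \Phi^\flat(X)\ \ge\ \Phi(M)+\frac{\sqrt{q\nu}}8\,\phi\Big(\frac{\|X-M\|_F}{\sqrt\nu}\Big).\tag{5}$$
*In particular, if $\phi\not\equiv0$, then $M$ is the unique completion that minimizes $\Phi$.*

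Put $\alpha=\lambda\nu/q=C_0\mu r/\sqrt d$. The hypothesis makes $\sqrt\alpha\log n$ smaller than any prescribed absolute constant. The next two lemmas assume the hypotheses of Theorem 3.1.

**Lemma 3.2.** *Suppose that all rows and columns of $G$ have norm at most $\sqrt\nu\,\tau$, and put $\zeta=\|\mathcal P_\Omega(G)\|_F$. Then*
$$\|G\|_F^2\le6\sqrt\alpha\,\tau\|G_\perp\|_*+42\,n\zeta^2.$$

*Proof.* Write $R=G_\perp$. First take $W=GVV^T+UU^TG$. Then $W_\perp=0$, $\langle W,G_T\rangle\ge\|G_T\|_F^2$ and $\|W\|_F\le2\|G_T\|_F$. Lemma 2.3 gives $\|\Delta W\|\le2\alpha q\tau$. By (S2),
$$\tfrac q2\|G_T\|_F^2\le\langle\mathcal P_\Omega W,G_T\rangle=\langle\mathcal P_\Omega W,G\rangle-\langle\Delta W,R\rangle\le\sqrt{5q}\,\|G_T\|_F\,\zeta+2\alpha q\tau\|R\|_*.$$
Hence
$$\|G_T\|_F^2\le8\alpha\tau\|R\|_*+20\zeta^2/q.\tag{6}$$

Next let $G=A\Lambda F^T$ be a singular value decomposition, and take $W=(A\Lambda)(F\Lambda)^T$. The rows of the two factors have the same norms as the rows and columns of $G$. We have
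$$q\sum_l\sigma_l(G)^3=q\langle W,G\rangle=\langle\mathcal P_\Omega W,G\rangle-\langle\Delta W,G\rangle.$$
Split $G=(GV)V^T+U\big(U^TG(I-VV^T)\big)+R$ and apply Lemma 2.3 to each part. This gives
$$|\langle\Delta W,G\rangle|\le2\alpha q\tau\|G\|_F^2+\alpha q\tau^2\|R\|_*.$$
The degree bound gives $\|\mathcal P_\Omega W\|_F\le\sqrt{2d\nu}\,\tau\|G\|_F$, so
$$\langle\mathcal P_\Omega W,G\rangle\le\alpha q\tau\|G\|_F^2+q\tau n\zeta^2/\lambda.$$
Consequently
$$\sum_l\sigma_l(R)^3\le\sum_l\sigma_l(G)^3\le\alpha\tau^2\|R\|_*+3\alpha\tau\|G\|_F^2+\tau n\zeta^2/\lambda.$$
Now use $t^2\le\sqrt\alpha\,\tau t+t^3/(\sqrt\alpha\,\tau)$ and $\lambda\sqrt\alpha\ge1$ to get
$$\|R\|_F^2\le2\sqrt\alpha\,\tau\|R\|_*+3\sqrt\alpha\,\|G\|_F^2+n\zeta^2.$$
Add (6), and use $1/q\le n$ and $\sqrt\alpha\le1/8$. ∎

**Lemma 3.3.** *If $\mathcal P_\Omega(H)=0$, then*
$$\sqrt q\,\|H\|_F\le2\|H_\perp\|_*,\qquad\|U^THV\|_*\le C\sqrt\alpha\,\log n\;\|H_\perp\|_*.$$

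*Proof.* By (S2), $\frac34q\|H_T\|_F^2\le\|\mathcal P_\Omega(H_T)\|_F^2\le\|H_\perp\|_F^2$. This gives the first bound.

For the second, we may assume $\rho=\|H_\perp\|_*>0$. Let $G$ be a $\tau$-flattening of $H$. Since $(I-P)D_1H_TD_2(I-Q)=0$, (4) gives $\|G_\perp\|_*\le\rho+4g$. Lemma 3.2 then gives $g\le g_0:=12\sqrt\alpha\,\rho$, for every $\tau$.

Let $G^j$ be a flattening at level $\tau_j=2^jg_0/r$, with damped set $S_j$. Then $\|U^TG^0V\|_*\le\sqrt{rg_0\tau_0}=g_0$. By (3), $|S_j|\le2n/2^j$, so $G^j=H$ once $2^j>2n$.

The difference $G^{j+1}-G^j$ has Frobenius norm at most $3\sqrt{g_0\tau_j}$. It is supported on the rows and columns in $S_j\cup S_{j+1}$. The corresponding rows of $U$ and $V$ have total squared norm at most $3g_0/\tau_j$. Applying Hölder's inequality separately to the row part and the column part gives
$$\|U^T(G^{j+1}-G^j)V\|_*\le11g_0.$$
Now sum over $j$. ∎

*Proof of Theorem 3.1.* Let $G$ be a $\tau$-flattening of $H=X-M$. Then $\mathcal P_\Omega(G)=0$. By Lemmas 3.2 and 3.3, $\|U^TGV\|_*+11g\le\frac14\|G_\perp\|_*$. Lemma 2.5, Lemma 3.3 and (3) now give
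$$N^\flat_\tau(X)-N_\tau(M)\ge\tfrac14\|G_\perp\|_*\ge\frac{\sqrt{q\nu}}8\min\Big\{\frac{\|H\|_F}{\sqrt\nu},\tau\Big\}.$$
This is (5) for $\phi(t)=\min\{t,\tau\}$. On any finite set, a concave penalty agrees with a nonnegative combination of such functions, by linear interpolation. Since (5) is linear in $\phi$, the theorem follows. ∎

### 3.2. Stability and instability.

**Theorem 3.4.** *Assume the hypotheses of Theorem 3.1, with $\operatorname{rank}M=r$, and let $0<p\le1$. For every $Z$ and every $\eta\ge0$, each near-minimizer $X$ of (2) satisfies*
$$\|X-M\|_F\le C_p\,(nd^{3/2})^{1/p-1}\,\frac{|\mathcal P_\Omega(X-M)|_1}{\sqrt q}.$$
*In particular, if $d=n^{o(1)}$, then*
$$\|X-M\|_F\le\begin{cases}n^{1/p-1+o(1)}\,|Z|_1/\sqrt q&\text{if }\eta=0,\\[2pt] n^{1/p-1/2+o(1)}\,\eta/\sqrt q&\text{if }\|Z\|_F\le\eta.\end{cases}$$

**Theorem 3.5.** *Fix $0<p<1$ and $\varepsilon>0$, and let $\log^5n\le d\le n^{o(1)}$. For each of the following statements there is a deterministic $2$-incoherent matrix $M$, of rank at most $r_0(p,\varepsilon)$, for which it holds with probability tending to one.*

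(a) *There is a nonzero $Z$, with $d^{O(1)}$ nonzero entries, such that every near-minimizer of (2) with $\eta=0$ satisfies*
$$\|X-M\|_F\ge n^{1/p-1-\varepsilon}\,|Z|_1/\sqrt q.$$

(b) *There are $\eta>0$ and $Z$ with $\|Z\|_F\le\eta$ such that every near-minimizer of (2) satisfies*
$$\|X-M\|_F\ge n^{1/p-1-\varepsilon}\,\eta/\sqrt q.$$

**Remark 2.** The loss is caused by nonconvexity. On the data in (a), the nuclear norm interpolant has error $O(|Z|_1/\sqrt q)$, by Theorem 3.4 with $p=1$. For $p<2/3$ and small $\varepsilon$, the lower bound in (b) exceeds the upper bound of [3] for the nuclear norm.

The matrices in Theorem 3.5 are ill-conditioned. A polynomial loss remains when the condition number is one.

**Theorem 3.6.** *Let $p,\varepsilon,d$ be as in Theorem 3.5, and let $M=J$. Then statement* (a) *holds with the factor $n^{(1-p)/2-\varepsilon}$, with probability tending to one.*

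#### 3.2.1. Proof of Theorem 3.4.

Put $H=X-M$. Since all degrees are at most $2d$, greedy coloring splits $\Omega$ into at most $8d^2$ induced matchings. For each matching, form a rank-one matrix $ff'^T$ as follows. For each edge $(i,j)$ of the matching set $f_i=|H_{ij}|^{1/2}$ and $f'_j=\operatorname{sign}(H_{ij})|H_{ij}|^{1/2}$, and set all other coordinates to zero.

This matrix agrees with $H$ on the matching and vanishes on the rest of $\Omega$. Its norm is the $\ell_1$ norm of $H$ on the matching. So the sum $E$ of these matrices satisfies
$$\mathcal P_\Omega(E)=\mathcal P_\Omega(H),\qquad\|E\|_p\le(8d^2)^{1/p-1}|\mathcal P_\Omega(H)|_1.$$

The matrix $M+E$ is feasible, and $X_1=X-E$ agrees with $M$ on $\Omega$. By near-minimality,
$$\|X_1\|_p^p\le\|M\|_p^p+2\|E\|_p^p+\tfrac14\sigma_{r+1}(X)^p\le\|M\|_p^p+\tfrac94\|E\|_p^p+\tfrac14\sigma_{r+1}(X_1)^p.$$
Comparing with (5) for $\phi(t)=t^p$ yields
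$$\|X_1-M\|_F\le18^{1/p}q^{-1/2}(q\nu)^{-(1/p-1)/2}\|E\|_p.$$
Since $(q\nu)^{-1/2}\le n/\sqrt d$ and $\|E\|_F\le\|E\|_p$, the main bound follows.

If $\eta=0$, then $\mathcal P_\Omega(H)=Z$. If $\|Z\|_F\le\eta$, then $|\mathcal P_\Omega(H)|_1\le2\eta\sqrt{2nd}$. ∎

#### 3.2.2. Proof of Theorem 3.5.

We first need a version of Theorem 3.1 that keeps the first-order effect of a residual.

**Lemma 3.7.** *Let $r,\mu$ be fixed, let $d\ge\log^5n$, and assume* (S1) *and* (S2). *For large $n$ there are matrices $Y^{ab}$ supported on $\Omega$, with $Y^{ab}_T=u_av_b^T$ and $\|Y^{ab}_\perp\|=o(1)$, that have the following property. For any $H$, put $\Gamma(H)=(\langle Y^{ab},H\rangle)_{a,b}$ and $\zeta=\|\mathcal P_\Omega(H)\|_F$. Then $\|\Gamma(H)\|_F\le C\sqrt n\,\zeta$, and for all $\Sigma$ and $\tau>0$,*
$$N_\tau(U\Sigma V^T+H)\ge N_\tau(\Sigma+\Gamma(H))+\frac{\min\{\frac12\|H\|_F^2,\ \nu\tau^2\}-Cnd\,\zeta^2}\tau.\tag{7}$$

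*Proof.* By Lemma 3.3, the functional $H_\perp\mapsto-u_a^THv_b$ is well defined for $H\in\ker\mathcal P_\Omega$. Its norm with respect to the nuclear norm is $o(1)$. By the Hahn–Banach theorem it is represented by a matrix $W=W_\perp$ with $\|W\|=o(1)$. Then $Y^{ab}=u_av_b^T+W$ is orthogonal to $\ker\mathcal P_\Omega$, so it is supported on $\Omega$. Also $\|Y^{ab}\|=1$, which gives the bound on $\Gamma$.

Put $H^\circ=H-U\Gamma(H)V^T$. Then $\Gamma(H^\circ)=0$, and $\zeta_\circ:=\|\mathcal P_\Omega(H^\circ)\|_F\le C\sqrt d\,\zeta$ by (S2). Let $G$ be a $\tau$-flattening of $H^\circ$. The matrix $\mathcal P_\Omega(G-H^\circ)$ has rank at most $|S|$ and Frobenius norm at most $\zeta_\circ$. By (3),
$$\|\Gamma(G)\|_*\le C\sqrt{|S|}\,\zeta_\circ\le g+Cn\zeta_\circ^2/\tau.$$
Moreover $\|U^TGV-\Gamma(G)\|_*=o(1)\|G_\perp\|_*$.

Apply Lemma 2.5 with $\Sigma+\Gamma(H)$ and $H^\circ$. The left side of (7) is at least
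$$N_\tau(\Sigma+\Gamma(H))+\tfrac14\|G_\perp\|_*-12g-Cn\zeta_\circ^2/\tau.$$
By Lemma 3.2, this is at least $N_\tau(\Sigma+\Gamma(H))+g-Cn\zeta_\circ^2/\tau$. To finish, use (3) and $\|H^\circ\|_F^2\ge\frac12\|H\|_F^2-Cn\zeta^2$. ∎

The construction below passes a small perturbation through a sequence of scales. At each scale, two perturbations are multiplied and divided by a small pivot, as in Gaussian elimination without pivoting.

Fix an integer $k\ge3$ and define $K$ by
$$K^{p(k-1)+5}=n^{1-p}.\tag{8}$$
Take $k$ so large that $K\le n^{p/20}$ and $K^{k-3}\ge n^{1/p-1-\varepsilon}$. Constants may now depend on $p$ and $k$. Note that $d=K^{o(1)}$.

*Step 1. A matrix of rank $k$ with one large row.*

Split the rows, and also the columns, into classes $0,1,\dots,k$ of sizes as equal as possible. Put $s_0=0$ and $s_a=K^{a-1}$ for $a\ge1$. Let $M_0$ equal $s_a$ on the diagonal block $(a,a)$ and zero elsewhere.

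We declare some vertices of $\Omega$ *active*. Each active vertex has a *stage* and a *target* class. Start from a fixed row $o$ of class $k-1$, with stage $k-1$ and target $k$. The children of an active vertex are its neighbors other than its parent. Suppose that an active vertex has class $a$, target $c$ and stage $j+1\ge2$. Then:

* its children of class $j$ become active, with stage $j$ and target $a$;
* its children of class $c$ become active, with stage $j$ and target $j$.

All other vertices are *passive*. The class and the target of an active vertex are distinct, and both are at least its stage.

This process exposes only the rows and columns of active vertices, and it meets $d^{O(1)}$ vertices. With probability $1-o(1)$, the exposed edges form a tree and every active vertex has a child in every class. We assume this.

A prime will denote restriction to the passive rows and columns, and we write $M'=M_0'$. Let $U,V$ have as columns the normalized indicators $u_a,v_a$ of the passive parts of the classes $0,\dots,k$. Then
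$$M'=U\Sigma V^T,\qquad\Sigma=\operatorname{diag}(0,\theta_1,\dots,\theta_k),\qquad\theta_a\asymp ns_a.$$
The passive submatrix has not been exposed. So with probability $1-o(1)$ it satisfies (S1) and (S2) for $U,V$. It then also satisfies them with $u_0,v_0$ omitted.

To a vertex $x$ of class $a\ge1$ attach the vector $\xi_x=s_ae_a+w_x\in\mathbb R^k$. For class $0$ put $\xi_x=0$. Here $w_x=0$ if $x$ is passive, and
$$w_x=K^je_c-K^{j-1}e_{j-1}\qquad(e_0:=0)$$
if $x$ has stage $j$ and target $c$. Define $X^\star_{xy}=\sum_{l=1}^k\xi_{xl}\xi_{yl}/s_l$, where $xy$ denotes the entry indexed by a row and a column in either order. If $x,y$ have classes $a,b\ge1$, then
$$(X^\star-M_0)_{xy}=w_{xb}+w_{ya}+\sum_l w_{xl}w_{yl}/s_l.\tag{9}$$

Let $x$ have stage $j+1\ge2$ and target $c$, and let $y$ be a child of $x$. The entry $(X^\star-M_0)_{xy}$ vanishes in every case:

* if $y$ is passive, all terms are zero;
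* if $y$ has class $j$, it equals $-K^j+K^j$;
* if $y$ has class $c$, it equals $K^{j+1}-K^{2j}/K^{j-1}$.

If $x$ has stage $1$, the entry equals $K$ for children in the target class and zero otherwise. Hence $Z_0=\mathcal P_\Omega(X^\star-M_0)$ is nonzero, has $d^{O(1)}$ nonzero entries, and satisfies $|Z_0|_1=K^{1+o(1)}$.

Since $|\xi_{xl}|\le Ks_l$, the $l$th rank-one term of $X^\star$ has norm at most $\theta_l(1+d^{O(1)}K^2/n)$. By (8),
$$\|X^\star\|_p^p\le\|M'\|_p^p+d^{O(1)}K^{2+p(k-1)}n^{p-1}\le\|M'\|_p^p+\tfrac12K^{-2}.\tag{10}$$

*Step 2. The data.*

Put $\tau_0=\sqrt nK^2$, $\gamma_0=\tau_0^{p-1}$, and $\gamma_a=p\theta_a^{p-1}$ for $a\ge1$. Then $\gamma_a\le\gamma_0$. Apply Lemma 3.7 to the passive submatrix and set $Y=\sum_{a=0}^k\gamma_aY^{aa}$, extended by zero. We have $\|Y\|=\gamma_0$ and $\langle Y,u_0v_0^T\rangle=\gamma_0$. By (S2),
$$K^7\le\gamma_0\sqrt{n/(2d)}\le\|Y\|_F\le\gamma_0\sqrt n.\tag{11}$$
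The data are
$$B=\mathcal P_\Omega(X^\star)+\eta Y/\|Y\|_F.$$

For (a), take $\eta=0$ and $M=M_0$, so that $Z=Z_0$.

For (b), take $\eta=K^{3/2}$ and $M=M_0+\beta u_0v_0^T$ with $\beta=\eta\sqrt n/(2d)$. Class $0$ has no active vertices, so $M$ is deterministic. Since $Z_0$ vanishes on the passive submatrix,
$$\|B-\mathcal P_\Omega(M)\|_F^2\le\|Z_0\|_F^2+\eta^2-\frac{2\eta\beta}{\sqrt n}+2q\beta^2=\|Z_0\|_F^2+\eta^2-\frac{\eta^2}{2d}\le\eta^2.$$

In both cases $M$ is $2$-incoherent, it has rank $k$ or $k+1$, and $X^\star$ is feasible.

*Step 3. Every near-minimizer almost has rank $k$ and almost agrees with $X^\star$ on $\Omega$.*

Let $X$ be a near-minimizer. Put $t_l=\sigma_l(X)$, $E=\mathcal P_\Omega(X-X^\star)$ and $\zeta=\|E\|_F$. By (10) and feasibility,
$$\|X\|_p^p\le\|M'\|_p^p+\tfrac12K^{-2}+\tfrac14t_{k+1}^p,\qquad\zeta\le2\eta,\qquad\zeta^2\le\frac{2\eta\langle Y,E\rangle}{\|Y\|_F}.\tag{12}$$
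In particular $\langle Y,E\rangle\ge0$.

Let $\psi(t)=\min\{\gamma_0t,t^p\}$, with spectral sum $\Psi$. This concave penalty is $\gamma_0$-Lipschitz, and $\Psi(M')=\|M'\|_p^p$. Apply Theorem 3.1, with rank $k$, to $X'-E'$. With Mirsky's inequality, this gives
$$\|X\|_p^p-\tfrac12\sum_{l>k}t_l^p\ge\Psi^\flat(X')\ge\|M'\|_p^p-\gamma_0\sqrt n\,\zeta.$$
Together with (12), this shows $t_{k+1}=o(\tau_0)$. Hence $\psi(t_l)\le\frac14t_l^p$ for $l>k$, and
$$\|X\|_p^p\ge\Psi(X')+\tfrac34\sum_{l>k}t_l^p.\tag{13}$$

We have $\psi(t)=\int\min\{t,\tau\}\,dm(\tau)$, where $m$ is a positive measure of mass $\gamma_0$ on $[\tau_0,\infty)$. Integrating (7), with $\Gamma=\Gamma(X'-M')$, gives
$$\Psi(X')\ge\Psi(\Sigma+\Gamma)-C\gamma_0nd\,\zeta^2/\tau_0.$$
Here $\|\Gamma\|\le C\sqrt n\,\zeta=o(\tau_0)$, and the numbers $\theta_0=0,\theta_1,\dots,\theta_k$ are separated by gaps of order at least $n$. By second-order eigenvalue perturbation, applied to the dilation (see [18]), the singular values of $\Sigma+\Gamma$ are $|\theta_a+\Gamma_{aa}|+O(\|\Gamma\|^2/n)$.

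Use the linearity of $\psi$ on $[0,\tau_0]$ for $a=0$, and Taylor's formula for $a\ge1$. We get
$$\Psi(\Sigma+\Gamma)\ge\|M'\|_p^p+\sum_a\gamma_a\Gamma_{aa}-C\gamma_0\zeta^2.$$
The sum equals $\langle Y,E\rangle$. By (11) and (12), the two error terms together are at most $Cd^{3/2}K^{-1/2}\langle Y,E\rangle$. Therefore $\Psi(X')\ge\|M'\|_p^p+\frac12\langle Y,E\rangle$. Now (12) and (13) give
$$\sum_{l>k}t_l^p+\langle Y,E\rangle\le K^{-2}.$$
By (11) and (12), it follows that $\zeta\le K^{-2}$. If $L$ is a best rank-$k$ approximation of $X$, we conclude that
$$\|X-L\|_F\le K^{-2},\qquad\|\mathcal P_\Omega(L-X^\star)\|_F\le2K^{-2}.\tag{14}$$

*Step 4. The large row is forced.*

Put $\delta=\sqrt d\,K^{-2}$, so that $K\delta\to0$. Apply (7) to $H=L'-M'$ with $\tau=\theta_1/2$. We have $N_\tau(L')\le k\tau\le N_\tau(\Sigma+\Gamma(H))$ and $\nu\tau^2\asymp n$. Hence
$$\|L'-M'\|_F=O(\sqrt n\,\delta).\tag{15}$$

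Let $A_1\in\mathbb R^{n\times k}$ have as its $l$th column the vector that averages over the passive rows of class $l$. Define $A_2$ in the same way for columns. Put $D=\operatorname{diag}(s_1,\dots,s_k)$. By (15), $\hat D=A_1^TLA_2=D+O(\delta)$. This matrix is invertible, and $\hat D^{-1}D=I+O(\delta)$. Since $L$ has rank $k$, we have $L=LA_2\hat D^{-1}A_1^TL$.

For a row $x$, let $\hat\xi_x$ be the corresponding row of $LA_2\hat D^{-1}D$. For a column $x$, let it be the corresponding column of $A_1^TL$. Then $L_{xy}=\sum_l\hat\xi_{xl}\hat\xi_{yl}/s_l$. For $x$ of class $a\ge1$ put $\hat w_x=\hat\xi_x-s_ae_a$.

For passive $x$, (15) gives $\hat w_x=O(\delta)$. This is immediate for columns. For rows, it follows from $(LA_2)_x=e_a^T\hat D+O(\delta)$.

We claim that every active $x$ satisfies
$$\hat w_{xl}=w_{xl}+O(K\delta)(1+|w_{xl}|),\qquad1\le l\le k.\tag{16}$$
We use induction on the stage. Let $x$ have class $a$ and target $c$. Put $\omega_l=\hat w_{xl}/s_l$ and $h=K+\max_l|\omega_l|$. Formula (9) holds for $L$ with $\hat w$ in place of $w$. So by (14), a child $y$ of class $b\ge1$ gives
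$$\hat w_{xb}+\hat w_{ya}+\sum_l\omega_l\hat w_{yl}=(Z_0)_{xy}+O(\delta).\tag{17}$$

If $y$ is passive, (17) says $\hat w_{xb}=w_{xb}+O(h\delta)$. At stage $1$ this covers every $b$. At stage $j+1\ge2$ it gives $\omega_l=O(h\delta)$ for $l\notin\{j,c\}$, and two coordinates remain.

* Take $y$ of class $j$. By induction, $\hat w_y=O(K^j)$ and $\hat w_{ya}=K^j(1+O(K\delta))$, while $\hat w_{yj}$ and $\hat w_{yc}$ are $O(K\delta)$. So (17) gives $\hat w_{xj}=-K^j(1+O(h\delta))$, that is, $\omega_j=-K(1+O(h\delta))$.
* Take $y$ of class $c$. By induction, $\hat w_y=O(K^j)$ and $\hat w_{yj}=K^j(1+O(K\delta))$, while $\hat w_{ya}$ and $\hat w_{yc}$ are $O(K\delta)$. So (17) gives $\hat w_{xc}=K^{j+1}(1+O(h\delta))$.

At every stage, therefore, (16) holds with $h\delta$ in place of $K\delta$. Since $|w_{xl}|\le Ks_l$, this gives $h\le2K+O(Kh\delta)$. As $K\delta\to0$, we get $h=O(K)$, which proves (16).

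At the root, $(LA_2)_o=\hat\xi_o^{\,T}D^{-1}\hat D=\hat\xi_o^{\,T}+O(K\delta)$. By (16), the average of row $o$ of $L$ over the passive columns of class $k$ is $K^{k-1}(1+o(1))$. The matrix $M$ vanishes on these entries. With (14), this gives
$$\|X-M\|_F\ge c\sqrt n\,K^{k-1}\ge K^{k-3}\cdot K^{3/2}/\sqrt q.$$
Since $|Z_0|_1\le K^{3/2}$ in (a) and $\eta=K^{3/2}$ in (b), both statements follow. ∎

**Remark 3.** The proof of Theorem 3.4 also applies to every feasible $X$ with $\|X\|_p\le\|M\|_p$. For this larger class, the exponent $1/p-1/2$ is sharp.

To see this, replace the right side of (8) by $n^{1-p/2}$. Take $M=M_0+\sqrt n\,u_0v_0^T$, $B=\mathcal P_\Omega(X^\star)$ and $\eta=K^{3/2}$. Then $\|Z\|_F\le\eta$. The first inequality in (10) gives $\|X^\star\|_p^p\le\|M_0\|_p^p+n^{p/2}=\|M\|_p^p$. Finally $\|X^\star-M\|_F\ge c\sqrt nK^{k-1}$, and we take $k$ large.

#### 3.2.3. Proof of Theorem 3.6.

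We use the alternating products that determine a rank-one matrix. Their sensitivity to noise is noted in [9].

Fix a large $k$ and let $K^{2k+1}=n^{1-p}$. Measure graph distance from a fixed row $o$. Put $x_i=K^{k-l}$ for rows at distance $2l\le2k$. Put $y_j=K^{l-k}$ for columns at distance $2l-1<2k$. Set all other coordinates equal to one.

Every observed entry of $xy^T$ equals $1$ or $K$. So $Z=\mathcal P_\Omega(xy^T-J)$ has $d^{O(1)}$ nonzero entries, and $|Z|_1=K^{1+o(1)}$. Moreover,
$$\|xy^T\|_p^p\le n^p+d^{O(1)}K^{2k}n^{p-1}=n^p+d^{O(1)}/K.$$

Let $X$ be a near-minimizer. The submatrix on the vertices at distance at least $2k$ has not been exposed, and it carries no noise. Theorem 3.1, applied to this submatrix, gives
$$\|X\|_p^p-\tfrac12\sigma_2(X)^p\ge(n-d^{O(1)})^p.$$
Hence $\sigma_2(X)\le n^{-c}$ for some $c>0$. So the observed entries of a best rank-one approximation $L$ of $X$ equal those of $xy^T$ up to factors $1+O(n^{-c})$.

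With probability $1-o(1)$, the graph $\Omega$ has diameter $O(\log n)$. Each entry of $L$ is an alternating product of observed entries and their reciprocals along a shortest path. Thus $L_{oj}=x_oy_j(1+o(1))$ for all $j$, and $\|X-J\|_F\ge c\sqrt nK^k$. The amplification is at least $K^{k-2}$, which exceeds $n^{(1-p)/2-\varepsilon}$ for large $k$. ∎

## 4. Conclusions.

In matrix completion, every nonzero concave spectral penalty recovers an incoherent low rank matrix from $O(\mu^2r^2n\log^4n)$ exact entries. With noise, Schatten-$p$ minimization can lose a factor $n^{1/p-1-\varepsilon}$ against the oracle, and this exponent is sharp for interpolation with $\ell_1$ noise. The reason is that the penalty charges more for one small extra singular value than for a large error in one row.

Three questions remain open. The first is the exact exponent for minimizers under the $\ell_2$ constraint. The second is whether Theorem 3.1 holds with a sample size linear in $\mu r$. The third is whether the iterates of IRLS-M approach the unstable global minimizers found here.
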